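# COMPLETE CONVERGENCE OF FUNCTIONAL KERNEL REGRESSION WHEN THE REGIMES DEPEND ON THE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aspirot, Belzarena, Perera and Bazzano proved complete convergence of the functional Nadaraya–Watson estimator for a nonstationary mixture of regimes. We study finitely many regimes selected by a rule that may depend on all the data, future errors included. Assume strong mixing of order $l^{-a}$, conditional error tails of order $y^{-p}$, and small ball probabilities at most $\psi(h)$ at a continuity point of the regression function. Put $q=p(a+1)/(a+p)$ and $M_n=n\psi(h_n)^{1+1/a}$. If $\sum M_n^{1-q}<\infty$ and $s_n=o(M_n)$, complete convergence holds uniformly over all regime paths that have at most $s_n$ constant stretches and place enough mass near the point. Neither condition can be weakened when $\psi(h)=h^\delta$ and $h_n,M_n,s_n$ are monotone. For Hölder regression functions, small ball probabilities of order $h^\delta$ and $q>2$, we also find the minimax rates up to constants. They are different for predictable and for arbitrary regimes.

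**Keywords.** Functional regression, nonstationarity, feedback, complete convergence, minimax rates.

## 1. Introduction and Motivation

The quality of service on a network path can be predicted by regressing a performance measure $Y$ on a curve $X$ obtained from light probe traffic. Aspirot, Belzarena, Perera and Bazzano [1] proposed this method. Since traffic is only piecewise stationary, they took $X_i=\varphi(\xi_i,Z_i)$, with $\xi$ weakly dependent and $Z$ a sequence of regimes. Their Theorem 1 states that the kernel estimator converges completely. It assumes fractal limits for marginal and joint small ball probabilities, and Cesàro limits for the one- and two-dimensional laws of $Z$. The conditioning in its proof treats $Z$ as independent of $\xi$.

In a network that independence is doubtful. Cross traffic reacts to congestion, and a provider may change the route after measuring a long delay. If the errors are serially dependent, such reactions select which errors enter the sample, and the estimator becomes biased. We ask how many data-dependent changes of regime can be tolerated.

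We work with finitely many regimes, polynomial strong mixing and polynomial error tails, and use the notation of the abstract. The results are as follows.

1. Complete convergence holds simultaneously for all paths with at most $s_n$ constant stretches and enough mass near the point, if $\sum M_n^{1-q}<\infty$ and $s_n=o(M_n)$. No stationarity, fractal limit, joint small ball condition or Cesàro limit is needed (Theorem 1).
2. For $\psi(h)=h^\delta$ and monotone $h_n,M_n,s_n$, both conditions are necessary over this class of models. This remains true for regimes that react only to past observations (Theorem 3).
3. Suppose that the regression function is $\beta$-Hölder at the point, the small ball probabilities are of order $h^\delta$, $q>2$, and there are at least two regimes. Put $d=\delta(1+1/a)$ and $q'=q/(q-1)$. With at most $s$ stretches, the minimax absolute risk has order
$$(s/n)^{\beta/(2\beta+d)}\qquad\text{or}\qquad n^{-\beta/(2\beta+d)}+(s/n)^{\beta/(q'\beta+d)},$$
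according as the regimes are arbitrary or predictable from the past of $\xi$ (Theorems 2 and 4).

Section 2 reviews earlier work and Section 3 describes the model. Section 4 contains the convergence theorems. Section 5 constructs the examples that show their sharpness, and Section 6 concludes.

## 2. Related works

Three lines of work are close to this problem.

1. *Functional regression with dependent data.* Ferraty, Goia and Vieu [7] proved complete convergence for stationary mixing samples; see also [8]. Mixtures are treated in [1], and their asymptotic normality in [2]. Kurisu [9] considers locally stationary curves. Matsuoka and Torrent [13] give complete convergence rates for the local linear estimator with heterogeneous mixing data. They assume $a>3$, conditional moments of all orders, bounds on joint small ball probabilities, and a bandwidth with $n\psi(h_n)^2/\log n\to\infty$.
2. *Adaptive sampling.* Delattre and Gaïffas [5] allow the design to depend on the past when the errors are martingale increments. Shin, Ramdas and Rinaldo [16] study the bias and risk of sample means drawn adaptively from independent streams. In these settings a predictable selection preserves the martingale property of the errors. Mixing errors need not have that property.
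3. *Contamination.* Lovas and Tukora [11] study median-of-means methods, including kernel regression, for mixing data with a small fraction of corrupted blocks. A bound on the number of regime changes is a different restriction, because one change can alter half of the sample.

To our knowledge, neither the threshold for data-dependent regime changes nor the two minimax rates have been obtained before. The main tools are two inequalities of Rio [15]. The truncated dyadic decomposition in Lemma 3 is of the kind used by Bednorz and Łochowski [3]. Other borrowed ideas are credited where they appear.

## 3. Problem formulation and solution proposed

Fix a point $x$ in a vector space with a nonzero seminorm. Let $(\xi_i)_{i\ge1}$ be random elements, let $\mathcal F_j=\sigma(\xi_1,\dots,\xi_j)$, and let $\mathcal F_0$ be trivial. For each regime $k\in\{1,\dots,m\}$, let $(X_i^k,\varepsilon_i^k)$ be a measurable function of $\xi_i$. This function may depend on $i$. Put
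$$Y_i^k=\Phi(X_i^k)+\varepsilon_i^k. \tag{1}$$
One observes $(X_i,Y_i)=(X_i^{Z_i},Y_i^{Z_i})$, but not $Z_i$. The model of [1] has $X_i^k=\varphi(\xi_i,k)$, once the error is included in $\xi_i$.

For a bandwidth $h\in(0,1]$ write $K_i^k=K(\|X_i^k-x\|/h)$. For a path $z\in\{1,\dots,m\}^n$ define
$$\widehat\Phi_n^{\,z}(x)=\frac{\sum_{i\le n}Y_i^{z_i}K_i^{z_i}}{\sum_{i\le n}K_i^{z_i}},\qquad 0/0=0. \tag{2}$$
The estimator $\widehat\Phi_n(x)$ of [1] is (2) at $z=(Z_1,\dots,Z_n)$.

A *spell* of a path is a maximal interval on which it is constant. We call $Z$ *predictable* if each $Z_i$ is $\mathcal F_{i-1}$-measurable. An *arbitrary* $Z$ may have any joint law with $\xi$.

Conditioning on a data-dependent $Z$ can destroy both the mixing and the centering of the errors. We therefore bound (2) for all paths at once. The sums along a path with $s$ spells are controlled by the variation, over $s$ intervals, of the partial sums of the separate regimes. The main step is a deviation inequality for this variation.

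## 4. Theoretical results

We first recall two inequalities. We then prove complete convergence, and finally discuss the bandwidth.

### 4.1. Previous results

For two $\sigma$-fields, let $\alpha$ be the supremum of $|P(F\cap G)-P(F)P(G)|$ over their respective events $F,G$. For a sequence, $\alpha(l)$ is the supremum over $j$ of this coefficient between the terms up to $j$ and those from $j+l$ on. For a real variable $T$ put $Q_T(u)=\inf\{y\ge0:P(|T|>y)\le u\}$.

Rio's covariance inequality [15, Theorem 1.1] states that
$$|\operatorname{Cov}(T,T')|\le2\int_0^{2\alpha}Q_T(u)Q_{T'}(u)\,du, \tag{3}$$
where $\alpha$ is the coefficient between $\sigma(T)$ and $\sigma(T')$.

Let $T_1,\dots,T_B$ be centered and square integrable, with coefficients $\alpha_T$. They need not be stationary. Put $Q=\max_\nu Q_{T_\nu}$ and $l(u)=\min\{l\ge1:2\alpha_T(l)\le u\}$, and let $v\ge\sum_{\nu,\nu'}|\operatorname{Cov}(T_\nu,T_{\nu'})|$. Rio's Fuk–Nagaev inequality [15, Theorem 6.2] gives, for $t>0$ and $r\ge1$,
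$$P\Big(\Big|\sum_\nu T_\nu\Big|\ge4t\Big)\le4\Big(1+\frac{t^2}{rv}\Big)^{-r/2}+\frac{4B}{t}\int_0^1Q(u)1_{\{l(u)Q(u)\ge t/r\}}\,du. \tag{4}$$

### 4.2. Mixtures with data-dependent regimes

Fix $a>0$, $p>1$ and $A\ge6$. The coefficients of $\xi$ satisfy
$$\alpha(l)\le Al^{-a},\qquad l\ge1. \tag{5}$$
For all $i,k$ and $y>0$,
$$E(\varepsilon_i^k\mid X_i^k)=0,\qquad P(|\varepsilon_i^k|>y\mid X_i^k)\le y^{-p}. \tag{6}$$
For some function $\psi:(0,1]\to(0,1]$ and all $i,k,h$,
$$P(\|X_i^k-x\|\le h)\le\psi(h). \tag{7}$$
The kernel is measurable and, for some $\kappa,\rho\in(0,1]$,
$$\kappa1_{[0,\rho]}\le K\le1_{[0,1]}. \tag{8}$$

Write $\psi=\psi(h)$, $p'=p/(p-1)$ and
$$q=\frac{p(a+1)}{a+p},\qquad M=n\psi^{1+1/a},\qquad \omega(h)=\sup_{\|u-x\|\le h}|\Phi(u)-\Phi(x)|.$$
Put $w_i^k=EK_i^k$ and fix $b\in(0,1]$. We say that a path $z$ *covers* $x$ if
$$\sum_{i\le n}w_i^{z_i}\ge bn\psi. \tag{9}$$
Let $\Delta(n,h,s)$ be the maximum of $|\widehat\Phi_n^{\,z}(x)-\Phi(x)|$ over the covering paths with at most $s$ spells, or $0$ if there are none.

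*Remark.* After a change of units, the tail bound in (6) follows from a bounded conditional $p$-th moment. The restriction $A\ge6$ only fixes a constant for Section 5.

*Remark.* Condition (9) holds if the path spends a fixed fraction of the time in regimes with $P(\|X_i^k-x\|\le\rho h)\ge c\psi(h)$. The other regimes may stay away from $x$. In [1] the same role is played by the limit of the normalized denominator, which has to be positive.

In the lemmas of this section we assume $q>2$. With $\theta=1-2/p$, this is equivalent to $a\theta>1$. We fix $r\ge2$. Constants $C$ depend only on $a,p,A,m,b,r$.

Let $f_i\ge0$ be a measurable function of $\xi_i$ such that
$$P(f_i>y)\le\psi\min(1,y^{-p}),\qquad y>0, \tag{10}$$
and let $f_i=0$ for $i>n$. Put
$$g_i=\frac{f_i-Ef_i}{n\psi},\qquad g(I)=\sum_{i\in I}g_i,\qquad D=\frac{\psi^{1/p-1}}n.$$
We have $Q_{f_i}(u)\le(\psi/u)^{1/p}1_{\{u<\psi\}}$. Direct calculation gives
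$$Ef_i\le p'\psi,\qquad Q_{g_i}(u)\le CDu^{-1/p},\qquad nD^q=M^{1-q}. \tag{11}$$

**Lemma 1.** *If $I$ is an interval of $\gamma n$ integers, then $Eg(I)^2\le C\gamma/M$ and, for $t>0$,*
$$P(|g(I)|>t)\le C\Big[\Big(\frac{\gamma}{Mt^2}\Big)^{r/2}+\gamma M^{1-q}t^{-q}\Big]. \tag{12}$$

*Proof.* We have $\operatorname{Var}f_i\le C\psi$. For $i\ne j$, (3) gives
$$|\operatorname{Cov}(f_i,f_j)|\le C\psi^{2/p}\min(\psi,|i-j|^{-a})^\theta.$$
Split the sum over $j$ at $|i-j|=\psi^{-1/a}$. Since $a\theta>1$, it is at most $C\psi^{1-1/a}$. Hence $\sum_{i,j\in I}|\operatorname{Cov}(g_i,g_j)|\le C\gamma/M$.

Now apply (4). Here $l(u)\le Cu^{-1/a}$, so the indicator vanishes for $u>Cu_0$, where $u_0=(D/t)^{ap/(a+p)}$. Moreover,
$$\frac1t\int_0^{Cu_0}Du^{-1/p}\,du\le C(D/t)^q=\frac Cn M^{1-q}t^{-q}. \tag{13}$$
This proves (12). □

Put $\Gamma(t)=(Mt^2)^{-r/2}+M^{1-q}t^{-q}$. The next lemma shows that a second application of (4) does not lower the exponent $q$.

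**Lemma 2.** *Let $I_\nu=((\nu-1)\ell,\nu\ell]$, where $\ell$ is an integer with $\psi^{-1/a}\le\ell\le2n$. For $c\ge0$ put $G_\nu=(|g(I_\nu)|-c)_+$. Then, for $t>0$,*
$$P\Big(\sum_\nu(G_\nu-EG_\nu)>t\Big)\le C\,\Gamma(t).$$

*Proof.* Put $\gamma=\ell/n\le2$. Only the first $B=\lceil n/\ell\rceil\le3/\gamma$ terms can be nonzero. Define, for $u>0$,
$$Q_1(u)=(\gamma/M)^{1/2}u^{-1/r}+(\gamma M^{1-q})^{1/q}u^{-1/q},\qquad Q_2(u)=\ell Du^{-1/p}.$$
By (12), $Q_{G_\nu}\le CQ_1$. Also $Q_{G_\nu}\le CQ_2$. This follows from (11), because $uQ_T(u)\le\int_0^uQ_T$ and the last integral is subadditive in $T$. Both bounds remain true for $T_\nu=G_\nu-EG_\nu$, since $\int_0^1Q_j\le CQ_j(1)$ for $j=1,2$.

For $k\ge1$ we have $\alpha_T(k+1)\le A(k\ell)^{-a}$. Use Lemma 1 when $|\nu-\nu'|\le1$, and (3) with $Q_2$ otherwise. This gives
$$\sum_{\nu,\nu'}|\operatorname{Cov}(T_\nu,T_{\nu'})|\le\frac CM+CnD^2\ell^{1-a\theta}\le\frac CM,$$
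where the last step uses $\ell\ge\psi^{-1/a}$.

Next, $l(u)\le2+Cu^{-1/a}/\ell$, so
$$l(u)Q(u)\le CQ_1(u)+CDu^{-1/a-1/p}.$$
The indicator in (4) therefore vanishes outside $(0,Cu_1]\cup(0,Cu_0]$, where $u_1$ is the expression in square brackets in (12). Since $Q_1(u_1)\le2t$, we have $\int_0^{Cu_1}Q_1\le Cu_1t$. On $(0,Cu_0]$ use $Q_2$ and (13). The last term of (4) is thus at most
$$CB\,(u_1+\gamma M^{1-q}t^{-q})\le C\,\Gamma(t).\qquad\square$$

Let $V_s$ be the maximum of $\sum_I|g(I)|$ over all partitions of $\{1,\dots,n\}$ into at most $s$ intervals.

**Lemma 3.** *Let $1\le s\le M$ be an integer, $\tau=\sqrt{s/M}$ and $\Lambda=1+\log_2(1/\tau)$. Then $EV_s\le C\tau$ and, for $t>0$,*
$$P(V_s>C\tau+\Lambda t)\le C\Lambda\,\Gamma(t).$$

*Proof.* Let $\ell_0$ be the power of two in $[n/s,2n/s)$. Put $J=\lfloor\log_2(1/\tau)\rfloor$ and $\ell_j=2^{-j}\ell_0$ for $0\le j\le J$. Then
$$\psi^{-1/a}\le n/M\le\tau n/s\le\ell_J\le4\tau n/s.$$
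In particular each $\ell_j$ is an integer to which Lemma 2 applies. Divide $\{1,\dots,\ell_0\lceil n/\ell_0\rceil\}$ into consecutive intervals of length $\ell_j$, called the cells of level $j$. There are at most $s2^j$ of them.

Take a partition into at most $s$ pieces, and extend its last piece to the end of this range. At most $s-1$ cells of level $J$ meet more than one piece. Since $f_i\ge0$, such a cell $I$ contributes at most
$$\sum_{i\in I}|g_i|\le\sum_{i\in I}\frac{f_i+Ef_i}{n\psi}\le|g(I)|+\frac{2p'\ell_J}{n}.$$
The rest of each piece is the disjoint union of the maximal cells contained in it. A piece has at most two maximal cells of each level $j\ge1$. Altogether we use distinct cells, at most $3s$ of each level.

Put $c_j=\tau/(s(j+1)^2)$, and let $H_j$ be the sum of $(|g(I)|-c_j)_+$ over all cells of level $j$. We have shown that
$$V_s\le8p'\tau+\sum_{j=0}^J(3sc_j+H_j)\le C\tau+\sum_{j=0}^JH_j.$$
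Integrate (12) over $(c_j,\infty)$, with $r=4$ and $\gamma\le2^{1-j}/s$. Using $M\tau^2=s$ we obtain
$$EH_j\le C\tau2^{-j}(j+1)^6+C\big(\tau(j+1)^2\big)^{q-1}.$$
Hence $\sum_jEH_j\le C\tau+C\tau^{q-1}\Lambda^{2q-1}\le C\tau$, because $q>2$. This proves the first claim. The second follows by applying Lemma 2 to each of the $J+1\le\Lambda$ variables $H_j$. □

We can now prove the main result. Write $\psi_n=\psi(h_n)$ and $M_n=n\psi_n^{1+1/a}$, and let $s_n\ge1$ be integers.

**Theorem 1.** *Assume (5)–(8), let $\Phi$ be continuous at $x$, and let $h_n\to0$. If*
$$\sum_nM_n^{1-q}<\infty\qquad\text{and}\qquad s_n/M_n\to0, \tag{14}$$
*then $\sum_nP(\Delta(n,h_n,s_n)>\epsilon)<\infty$ for every $\epsilon>0$.*

*Suppose also that the probabilities that $(Z_1,\dots,Z_n)$ does not cover $x$ are summable. Then $\widehat\Phi_n(x)\to\Phi(x)$ completely in each of the following cases.*

*(i) $Z$ is arbitrary, and the probabilities that $(Z_1,\dots,Z_n)$ has more than $s_n$ spells are summable.*

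*(ii) $Z$ is independent of $\xi$, with no restriction on its spells.*

*Proof.* Since $q>1$ and $M_n\le n$, the first condition in (14) forces $M_n\to\infty$ and $q>2$.

For a path $z$ put
$$S(z)=\frac1{n\psi}\Big(\Big|\sum_iK_i^{z_i}\varepsilon_i^{z_i}\Big|+\Big|\sum_i(K_i^{z_i}-w_i^{z_i})\Big|\Big).$$
If $z$ covers $x$ and $S(z)\le b/2$, the denominator of (2) is at least $bn\psi/2$. Therefore
$$|\widehat\Phi_n^{\,z}(x)-\Phi(x)|\le\omega(h)+2S(z)/b. \tag{15}$$

For each $k$, the three sequences $K_i^k$, $K_i^k(\varepsilon_i^k)_+$ and $K_i^k(\varepsilon_i^k)_-$ satisfy (10), and $E(K_i^k\varepsilon_i^k)=0$. If $z$ has at most $s$ spells, $S(z)$ is thus at most the sum of the $3m$ corresponding variables $V_s$. By Lemma 3 there is a constant $C_*$ such that
$$P\big(\Delta(n,h,s)>\omega(h)+C_*(\tau+\Lambda t)\big)\le C_*\Lambda\,\Gamma(t) \tag{16}$$
whenever $1\le s\le M$, $t>0$ and $C_*(\tau+\Lambda t)\le1$.

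Given $\epsilon\in(0,1)$, choose $\lambda\in(0,1/2)$ with $2C_*\sqrt{2\lambda}\le\epsilon/2$. Apply (16) with $s=\lceil\lambda M_n\rceil$, $t=\tau/\Lambda$ and $r=2(q-1)$. For large $n$ we have $s\ge s_n$, $\lambda\le\tau^2\le2\lambda$ and $\omega(h_n)\le\epsilon/2$. In particular $\Lambda$ and $1/t$ are bounded. It follows that
$$P(\Delta(n,h_n,s_n)>\epsilon)\le C_\epsilon M_n^{1-q},\qquad n\ge n_0. \tag{17}$$
This proves the first claim, and (i) follows.

For (ii), condition on $Z$. The observed sequence is then a model with one regime that satisfies (5)–(8). Apply (17) with $m=1$ and $s_n=1$, noting that $C_\epsilon$ and $n_0$ do not depend on the value of $Z$. □

*Remark.* The setting of [1], where the observed sequence is itself mixing, is the case $m=1$, $s_n=1$. There (7) and (9) follow from hypothesis (6) and Lemma 1 of [1], with $\psi(h)=\min(1,Ch^{\delta(x)})$. The relation among $a$, $p$ and $h_n$ is not made explicit in [1]. The customary use of (4), with an unconditional tail bound, requires $\sum n(n\psi_n)^{-q}<\infty$. Our condition is weaker, because
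$$M_n^{1-q}=n(n\psi_n)^{-q}\,\psi_n^{q/p}.$$
For $\psi_n=n^{-\gamma}$, (14) reads $\gamma<p'(1-2/q)$ and $s_n=o(n^{1-\gamma(1+1/a)})$.

### 4.3. Choosing the bandwidth

Lemma 3 bounds the effect of $s$ arbitrary spells by $\sqrt{s/M}$. For predictable regimes the bound can be improved. We use a martingale approximation of the type in McLeish [14]. Recall that $q'=q/(q-1)<2$.

**Lemma 4.** *Let $Z$ be predictable, with at most $s\le M$ spells up to time $n$. Then, for each $k$,*
$$E\Big|\sum_{i\le n}1_{\{Z_i=k\}}g_i\Big|\le C\big(M^{-1/2}+(s/M)^{1/q'}\big).$$

*Proof.* Put $\ell=\lceil(n/s)^{1/(a+1)}\rceil$ and $u=(s/n)^{a/(a+1)}$. Then
$$\ell^{-a}\le u,\qquad s\ell\le2un,\qquad nDu^{1-1/p}=(s/M)^{1/q'}.$$
Let $I_\nu=((\nu-1)\ell,\nu\ell]\cap[1,n]$ and $t_\nu=\max(0,(\nu-2)\ell)$. On $I_\nu$ replace $Z_i$ by $Z_{t_\nu+1}$, which is $\mathcal F_{t_\nu}$-measurable.

An index is affected only if it lies fewer than $2\ell$ steps after a change of regime. So at most $4un$ indices are affected. With $y=Du^{-1/p}$, the sum changes by at most $4uny+\sum_i(|g_i|-y)_+$. By (11), this has expectation at most $CnDu^{1-1/p}$.

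For $i\in I_\nu$, apply (3) to $g_i$ and the sign of $E(g_i\mid\mathcal F_{t_\nu})$. This gives $E|E(g_i\mid\mathcal F_{t_\nu})|\le CDu^{1-1/p}$. These terms again add up to at most $CnDu^{1-1/p}$.

What remains is the sum over $\nu$ of
$$1_{\{Z_{t_\nu+1}=k\}}\big(g(I_\nu)-E(g(I_\nu)\mid\mathcal F_{t_\nu})\big).$$
Terms whose indices have the same parity are orthogonal. By Lemma 1 the sum has $L^2$ norm at most $CM^{-1/2}$. □

Fix $\beta,\delta>0$ and $c_0\in(0,1]$. Consider the models satisfying (5), (6) and, for all $i,k$ and $h\in(0,1]$,
$$c_0h^\delta\le P(\|X_i^k-x\|\le h)\le h^\delta,\qquad|\Phi(x)|\le1,\qquad\omega(h)\le h^\beta. \tag{18}$$
Let $\mathcal P_{\rm arb}(n,s)$ consist of these models, together with any $Z$ having at most $s$ spells up to time $n$. Let $\mathcal P_{\rm pred}(n,s)$ be the subclass in which $Z$ is predictable. Put $d=\delta(1+1/a)$ and
$$h_{\rm arb}=(s/n)^{1/(2\beta+d)},\qquad h_{\rm pred}=\max\big\{n^{-1/(2\beta+d)},\,(s/n)^{1/(q'\beta+d)}\big\}.$$
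From now on constants may also depend on $\beta,\delta,c_0$ and $K$.

**Theorem 2.** *Assume (8), $q>2$ and $1\le s\le n$. Let $\bullet$ stand for* arb *or* pred*. The estimator $\widehat\Phi_n(x)$ with bandwidth $h_\bullet$, projected onto $[-1,1]$, has expected absolute error at most $Ch_\bullet^\beta$ on $\mathcal P_\bullet(n,s)$. Moreover, one estimator whose definition involves only $\beta$ and $K$ satisfies both bounds for every $s$.*

*Proof.* Take $\psi(h)=h^\delta$, so that $M=nh^d$. Every path covers $x$ with $b=\kappa c_0\rho^\delta$. Let $T(h)$ be the projected estimator. Its error is at most $2$, so (15) gives
$$|T(h)-\Phi(x)|\le h^\beta+4S(Z)/b.$$
If $h\ge h_\bullet$, then $M\ge s$. Lemmas 3 and 4 give, in the two classes respectively,
$$ES(Z)\le C(s/M)^{1/2},\qquad ES(Z)\le C\big(M^{-1/2}+(s/M)^{1/q'}\big). \tag{19}$$
At $h=h_\bullet$ the relevant bound is at most $Ch_\bullet^\beta$.

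For the last claim we compare bandwidths, in the spirit of Lepski [10]. Put $T_j=T(2^{-j})$ and $e_j=(|T_j-\Phi(x)|-2^{-j\beta})_+$. Let $\widetilde T_0=T_0$, and let $\widetilde T_j$ be the point nearest to $T_j$ within distance $2^{-(j-1)\beta}$ of $\widetilde T_{j-1}$. We show by induction that
$$|\widetilde T_j-\Phi(x)|\le2^{-j\beta}+\max_{i\le j}e_i.$$
This is clear if $\widetilde T_j=T_j$. If $\widetilde T_j=\widetilde T_{j-1}+2^{-(j-1)\beta}<T_j$, then $\widetilde T_j-\Phi(x)$ lies between $-\max_{i<j}e_i$ and $2^{-j\beta}+e_j$. The remaining case is symmetric.

The limit $\widetilde T$ exists, and its error is at most $C2^{-j\beta}+\sum_{i\le j}e_i$ for every $j$. Take the largest $j$ with $2^{-j}\ge h_\bullet$. The bounds (19) at $h=2^{-i}$ increase geometrically in $i$, so $\sum_{i\le j}Ee_i\le Ch_\bullet^\beta$. □

## 5. Worst-case examples

All examples in this section use rare runs of a repeated value. The same mechanism underlies the Markov chain counterexamples of Doukhan, Massart and Rio [6].

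Fix a law $\mu$ and divide time into consecutive blocks. To a block of length $L$ attach a set $R$ whose mass $\pi=\mu(R)$ satisfies $\pi<1$ and $\pi\le L^{-a}$. With probability $\pi$ the block is *frozen*: one draw from $\mu(\cdot\mid R)$ is repeated throughout it. Otherwise it is filled with independent draws from $\mu(\cdot\mid R^c)$. Different blocks are independent. Times for which no block is specified form blocks of length one with $R=\emptyset$. Call the resulting sequence $(\eta_i)$.

**Lemma 5.** *Each $\eta_i$ has law $\mu$, and $\alpha_\eta(l)\le3(l+1)^{-a}$. A pair of independent copies has coefficients at most $6(l+1)^{-a}$.*

*Proof.* The first claim is immediate. The terms up to $j$ and those from $j+l$ on are independent unless $j$ and $j+l$ lie in one block. In that case $L\ge l+1$, and they become independent when that block is conditioned not to be frozen. This conditioning changes each probability by at most $\pi$, so the coefficient is at most $3\pi$. For two copies, replace $\pi$ by $2\pi$. □

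Below, $U$ and $U'$ are uniform on $(0,1)$ and $\zeta$ is a uniform sign, all independent. We take $X=x+U^{1/\delta}e$, where $\|e\|=1$. Then $P(\|X-x\|\le h)=h^\delta$, and every path covers $x$ if $b\le\kappa\rho^\delta$. Regimes that are not described are copies of regime 1.

**Theorem 3.** *Let $\psi(h)=h^\delta$, $m\ge2$ and $b\le\kappa\rho^\delta$, and assume (8). Suppose that $h_n\downarrow0$ and that $M_n$ and $s_n$ are nondecreasing. If (14) fails, there is a model satisfying (5)–(7), with $\Phi=0$, for which $\widehat\Phi_n(x)$ does not converge completely to $0$.*

*In this model the pairs $(X_i^k,\varepsilon_i^k)$ have a common law with independent components. Each $Z_i$ is a function of the earlier observations. For every $n$, the path $(Z_1,\dots,Z_n)$ covers $x$ and has at most $s_n$ spells.*

*Proof.* Constants in this proof may depend on the given sequences. Monotonicity gives
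$$\psi_N/2\le\psi_n\le\psi_N,\qquad M_N\le M_n\le2M_N\qquad(N\le n\le2N).$$

*Case 1: $\sum M_n^{1-q}=\infty$.* Let $\mu$ be the law of $(U,U',\zeta)$, and take $\xi=\eta$, $\varepsilon=\zeta(U')^{-1/p}$ and $Z\equiv1$. For each large power of two $N$ put
$$v=(M_N/M_1)^{-ap/(a+p)},\qquad L=\lfloor(v\psi_N)^{-1/a}\rfloor,\qquad R=\{U\le\rho^\delta\psi_N/2,\ U'\le v\}.$$
Then $v\le1$, $\pi\le\min(1/2,L^{-a})$ and $Lv^{-1/p}\asymp N\psi_N$. In particular $L\le CN\psi_N=o(N)$.

Place $B=\lfloor N/(2L)\rfloor$ such blocks in $(N/2,N]$. We have $B\pi\asymp N(v\psi_N)^{1+1/a}\asymp M_N^{1-q}$, which is bounded. So at least one of these blocks is frozen with probability at least $cM_N^{1-q}$.

Let $N\le n<2N$, and condition on a given one of them being the first that is frozen. Outside this block, each $\eta_i$ has conditional law at most $2\mu$. The denominator of (2) therefore has conditional mean at most $L+2n\psi_n$. It is at most $CN\psi_N$ with conditional probability at least $1/2$.

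The frozen block contributes to the numerator a term of modulus at least $\kappa Lv^{-1/p}\ge cN\psi_N$. The sign of this term is uniform and independent of everything else. For at least one of the two signs, the whole numerator has modulus at least $cN\psi_N$. Hence
$$P(|\widehat\Phi_n(x)|\ge c)\ge cM_N^{1-q}\ge cM_n^{1-q},$$
which is not summable.

*Case 2: the series converges and $\limsup s_n/M_n>0$.* Now $n\psi_n\ge M_n\to\infty$. Choose $\lambda\in(0,1]$ and large integers $N_1<N_2<\cdots$ with
$$s_{N_j}\ge\max(2,\lambda M_{N_j}),\quad s_{N_j}\ge2s_{N_{j-1}},\quad N_j\ge2N_{j-1},\quad N_{j-1}=o(N_j\psi_{2N_j}).$$
Let $\mu$ be the law of $(U,\zeta)$, and take $\varepsilon=\zeta$. For $N=N_j$ write $\psi=\psi_{2N}$ and $L=\lfloor\psi^{-1/a}\rfloor$. Place $B=\lfloor\lambda N/(8L)\rfloor$ blocks of length $L$ in $(N,2N]$, with $R=\{U\le\psi\}$. Regimes 1 and 2 are independent copies of this sequence.

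Call one of these blocks *bad* if its first term in regime 1 has $U\le\psi$ and $\zeta=-1$. Put $Z_i=2$ at the non-initial times of the first $\lfloor s_N/4\rfloor$ bad blocks of $(N,2N]$, and $Z_i=1$ elsewhere. This rule uses only earlier observations. For $N_j<n\le N_{j+1}$, the number of spells is at most
$$1+\sum_{i\le j}s_{N_i}/2\le s_{N_j}\le s_n.$$

The number of bad blocks in $(N,2N]$ is binomial with mean $B\psi/2\le s_N/8$. By Chebyshev's inequality it is at most $s_N/4$ with probability tending to one. Let $\mathcal B$ be the set of non-initial times of these bad blocks. On the event just described, the numerator of $\widehat\Phi_{2N}(x)$ equals
$$O(N_{j-1})+\sum_{2N_{j-1}<i\le2N}K_i^1\zeta_i^1+\sum_{i\in\mathcal B}K_i^2\zeta_i^2+\sum_{i\in\mathcal B}K_i^1.$$
The first two sums are centered. The third has mean at least $B(L-1)\kappa\rho^\delta\psi/2\ge cN\psi$. Each sum consists of independent block contributions, so by the Cauchy–Schwarz inequality its variance is at most
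$$CLN\psi\le C(N\psi)^2/M_{2N}.$$
Thus the numerator exceeds $cN\psi$ with probability tending to one. The denominator is at most $\sum_{i\le2N}(K_i^1+K_i^2)$, hence at most $8N\psi$ with probability at least $1/2$. So $\widehat\Phi_{2N_j}(x)$ does not even tend to $0$ in probability. □

To bound the risk of every estimator, we let the regimes make two regression functions indistinguishable. The criterion used in the next lemma is also familiar from auction theory [4].

**Lemma 6.** *Let $P_0,P_1$ be equivalent laws on a Euclidean space, with densities $p_0,p_1$ relative to a common measure. Suppose that $\int(p_0-p_1)^2/p_j\le1/4$ for $j=0,1$. Then there is a law $P_*$ such that, for each $j$, one can construct independent $W^1,W^2$ of law $P_j$ and a variable $W\in\{W^1,W^2\}$ of law $P_*$.*

*Proof.* The total variation distance $t$ between $P_0$ and $P_1$ is at most $1/4$, by the Cauchy–Schwarz inequality. Put $p_*=\min(p_0,p_1)$, and let $P_*$ have density $p_*/(1-t)$. We claim that $P_*(F)\ge P_j(F)^2$ for every Borel set $F$.

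Put $u=P_j(F)$. If $u\ge1/2$, then $P_*(F^c)\le\frac43(1-u)\le1-u^2$. If $u<1/2$, then
$$\int_F\frac{p_j^2}{p_*}=\int_F\Big(p_j+(p_j-p_*)+\frac{(p_j-p_*)^2}{p_*}\Big)\le u+\frac14+\frac14\le1.$$
The Cauchy–Schwarz inequality now gives $u^2\le\int_Fp_*\le P_*(F)$.

Strassen's theorem [17, Theorem 11] concerns laws $\mu,\mu'$ on Polish spaces and a nonempty closed relation between these spaces. It gives a coupling supported on the relation if, for every open $O$, $\mu'(O)$ is at most the $\mu$-measure of the set of points related to some point of $O$. Take $\mu=P_j\otimes P_j$, $\mu'=P_*$ and the relation $w\in\{w^1,w^2\}$. The condition becomes $P_*(O)\le1-P_j(O^c)^2$, which we have proved. □

**Theorem 4.** *Let $q>2$, $m\ge2$ and $1\le s\le n$. Let $\bullet$ stand for* arb *or* pred*. There are constants $c,C>0$, independent of $n$ and $s$, such that*
$$c\,h_\bullet^\beta\le\inf_T\sup_{\mathcal P_\bullet(n,s)}E|T-\Phi(x)|\le C\,h_\bullet^\beta,$$
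*where $T$ ranges over all estimators based on $(X_i,Y_i)_{i\le n}$.*

*Proof.* Theorem 2 gives the upper bounds. For the lower bounds we compare
$$\Phi_0=0,\qquad\Phi_1(u)=(h^\beta-\|u-x\|^\beta)_+.$$
Both satisfy the conditions on $\Phi$ in (18). If the two laws of the sample are at total variation distance at most $1/2$, the two risks of any estimator add up to at least $h^\beta/2$.

*Arbitrary regimes.* Take $h=c_1h_{\rm arb}$ with $c_1$ small, and $\psi=h^\delta$. Let $\mu$ be the law of $(U,\varepsilon)$, where $\varepsilon\sim N(0,\sigma^2)$ is independent of $U$ and $E|\varepsilon|^p=1$. Use blocks of length $L=\lfloor\psi^{-1/a}\rfloor$ with $R=\{U\le\psi\}$. Regimes 1 and 2 are independent copies.

Consider the data $(U_i,Y_i)$ of one regime in one block. They depend on the choice of $\Phi$ only if the block is frozen. In that case they contain one repeated Gaussian value, whose mean is shifted by at most $h^\beta$. Both $\chi^2$ divergences for the block are therefore at most
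$$\psi\big(\exp(h^{2\beta}/\sigma^2)-1\big)\le C\psi h^{2\beta}.$$
Group the blocks meeting $[1,n]$ into at most $s$ consecutive segments, each with at most $2n\psi^{1/a}/s+1$ blocks. For small $c_1$, both divergences for a segment are at most
$$\exp\big(Cnh^{2\beta+d}/s+Ch^{2\beta}\big)-1\le1/4.$$

Apply Lemma 6 independently in each segment, and let $Z$ select there a regime whose data equal $W$. Then $Z$ has at most $s$ spells, and the observed sample has the same law under $\Phi_0$ and $\Phi_1$. This proves the lower bound for $\mathcal P_{\rm arb}$.

*Predictable regimes.* The preceding calculation with $s=1$ and $Z\equiv1$ gives total variation distance at most $1/4$. This yields the lower bound $cn^{-\beta/(2\beta+d)}$.

For the other term we hide rare large responses, as in lower bounds for contaminated means [12]. Take $h=c_1(s/n)^{1/(q'\beta+d)}$ and $v=(2h^\beta)^{p'}$. For small $c_1$ we have $v\le1/2$. Let $\mu$ be the law of $(U,U')$, and use blocks with
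$$R=\{U\le h^\delta,\ U'\le v\},\qquad\pi=h^\delta v,\qquad L=\lfloor\pi^{-1/a}\rfloor.$$
Put $\xi_i=(\eta_i,\eta_{i+1})$, so that the state announces a frozen block one step ahead. By Lemma 5, (5) holds. The two regimes share $X_i$, and
$$Y_i^1=v^{-1}\Phi(X_i)1_{\{U_i'\le v\}},\qquad Y_i^2=v^{-1}\Phi(X_i)1_{\{U_i'>1-v\}}.$$
The errors are conditionally centered, with conditional $p$-th moment at most $2h^{\beta p}v^{1-p}\le1$. Thus (6) holds.

Put $Z_i=2$ on the first $\lfloor(s-1)/2\rfloor$ frozen blocks after the initial block, and $Z_i=1$ elsewhere. This sequence is predictable and has at most $s$ spells.

Since $p'(1+1/a)=q'$, the expected number of frozen blocks meeting $[1,n]$ is at most
$$2n\pi^{1+1/a}+\pi\le Cnh^{q'\beta+d}+\pi.$$
For small $c_1$ this is at most $s/8$, and also $\pi\le1/4$. With probability at least $1/2$, the initial block is not frozen and fewer than $s/2$ blocks are frozen. On that event every observed response is $0$, under both $\Phi_0$ and $\Phi_1$. The covariates are the same in both models, so the total variation distance is at most $1/2$. This gives the lower bound $c(s/n)^{\beta/(q'\beta+d)}$. □

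## 6. Conclusions

The kernel estimator of [1] remains completely convergent under (5)–(9) and (14) when the regimes depend on the data in any way. For fractal small ball bounds and monotone sequences, (14) is the exact condition over this class of models. Stronger assumptions on the dependence may allow more changes of regime.

On the Hölder classes (18), with $q>2$ and $m\ge2$, uniformly consistent estimation is possible exactly when $s=o(n)$. With arbitrary regimes, any number of spells tending to infinity slows the minimax rate. With predictable regimes, up to $n^{(2-q')\beta/(2\beta+d)}$ spells leave it unchanged.

The results concern a fixed point and a fixed number of regimes. Uniformity in $x$, a growing number of regimes, and tests on measured traffic are not addressed here.
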